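\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\vc}[1]{{\bf #1}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{The Accuracy Limit of Mechanistic Dynamic Emulators\\ for a Non-Linear Reservoir}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An emulator used for real-time control has to predict the response of a simulator to input series it has never seen.
Albert's mechanistic emulator does so by conditioning a linear stochastic model with $m$ states on $n$ simulator runs, coupled through the input of the current time step.
This paper shows that its worst-case error then has a floor that no number of runs can remove, and determines the floor for the reservoir $\dot\xi=x(t)-\xi^p$ with arbitrary rain $0\le x(t)\le1$.
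For $p>1$ and sufficiently long time series, the smallest error in the storage, over all linear models and all designs, is
$$
\exp\big(-\kappa\sqrt m+\mathcal O(m^{1/4})\big)\,,\qquad \kappa=\pi\sqrt{2/\max(1,p-1)}\,.
$$
The lower bound holds for every recursion that is affine in its $m$ states, however its coefficients depend on time and on the current input.
The upper bound is attained, uniformly in time, by a bilinear model that is not conditioned on any run.
For $0<p<1$, which includes Torricelli's law, the error cannot decay faster than a power of $m$.
\end{abstract}

\section{Introduction}

In the control of a drainage network, a slow simulator is replaced by a fast {\em emulator}, which is then queried with many different series of rain and actuation.
A {\em mechanistic} emulator \cite{reichert,albert} starts from a linear model with $m$ states, represents the neglected non-linearities by noise, and conditions that noise on $n$ runs of the simulator.
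Albert \cite{albert} formulated it for time-varying inputs and reduced the emulation of $N$ time points to a recursion with $\mathcal O(Nn)$ products of $m\times m$ matrices.
Later applications keep $m$ very small, often using a single linear reservoir, and vary a few parameters \cite{machac,carbajal}.
Carbajal et al.\ \cite{carbajal} point to the limited expressiveness of linear priors, but expect more data to override the prior.

The purpose of this paper is to find out how accurate such an emulator can become when the whole input series varies.
The recursion that makes it fast also passes all information about the past input through $m$ numbers, on which the future output depends affinely.
Additional runs change the coefficients of the recursion but not this structure.
I determine the resulting error for a basic element of rainfall-runoff models, the reservoir with outflow $\xi^p$.
The exponent is $5/3$ for Manning's law, $3/2$ for a weir and $1/2$ for an orifice.

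Recursions of this kind are called {\em state-affine} in control theory, and they include bilinear, Carleman and Koopman models.
They approximate large classes of systems as $m\to\infty$ \cite{sussmann,grigoryeva}, and error bounds are known for particular schemes \cite{forets,sattar}.
On the negative side, a finite Hankel rank is necessary for an exact realization \cite{fliess,sontag}.
Recent work gives criteria for exact Koopman embeddings \cite{shang,katayama} and analyzes the bias of time-invariant linear models \cite{heeg}.
For linear simulators, Hankel singular values give the optimal approximation widths \cite{unger}.
None of these results gives the optimal error for a forced non-linear reservoir.
Rates of the form $e^{-c\sqrt m}$ are familiar from the approximation of a single singular function by rational functions \cite{newman,ganelius} or exponential sums \cite{braess}, and from the spectra of Hankel matrices \cite{widom}.
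For the reservoir, that theory concerns the recession curve in dry weather.
An emulator has to follow every rain series for an unlimited time, although the reservoir has no uniform rate of forgetting when it is nearly empty.

For $p>1$, I show that accuracy $\epsilon$ on time series of arbitrary length requires
$$
m=(1+o(1))\,\frac{\max(1,p-1)}{2\pi^2}\,\log^2\frac1\epsilon\qquad(\epsilon\to0)
$$
states, whatever $n$ is, and that this many suffice with $n=0$.
For $p\ge2$, the hardest inputs are droughts.
For $1<p<2$, they are small showers followed by droughts, and the constant no longer depends on $p$.
For $0<p<1$, the number of states has to grow at least like a power of $1/\epsilon$.

I first derive tools that apply to any simulator. They are then applied to the reservoir, and finally the matching emulator is constructed.

\section{A Generic Error Floor}\label{generic}

Consider a simulator $\dot\xi=f(\xi,x)$ with a fixed initial state, a scalar output $y(t)$ and {\em piece-wise constant input}, $x(t)=x_i$ for $i\le t<i+1$.
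In \cite[Sect.~2]{albert}, the noise of the emulated replica and that of the $\alpha$th design replica are correlated, during step $i$, according to the distance between $x_i$ and $x_i^\alpha$.
The conditional mean is calculated from
\begin{equation}\label{albert}
\tilde{\vc y}_{i+1}=h_i\tilde{\vc y}_i+\vc k_i+\sum_{\alpha=1}^n g_i^{\alpha}\vc z'_{i\alpha}\,,\qquad \bar y_i=H_i\tilde{\vc y}_i\,.
\end{equation}
The covectors $\vc z'_{i\alpha}$ are fixed in the conditioning step, and $h_i$, $\vc k_i$, $g_i^\alpha$ and $H_i$ depend on the new input only through $x_i$.
Hence, (\ref{albert}) is of the form
\begin{equation}\label{affine}
\vc z_{i+1}=h_i(x_i)\vc z_i+\vc k_i(x_i)\,,\qquad \bar y_i=H_i(x_i)\vc z_i\,,\qquad \vc z_i\in\mathbb R^m\,,
\end{equation}
with $\vc z_0$ fixed.
I call any recursion (\ref{affine}), with arbitrary functions $h_i$, $\vc k_i$ and $H_i$, an {\em $m$-state emulator}.
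This covers every choice of linear model, noise, metric and design in (\ref{albert}), and every $n$.
The {\em error} of the emulator is
$$
E=\sup_{x}\max_{1\le i\le N}|\bar y_i-y(i)|\,,
$$
where $x$ runs through all admissible input series.

The starting point is an approximate version of the {\em Hankel rank} argument of \cite{fliess,sontag}.
Fix a time $i_0\ge1$ and a set $U$ of states that the simulator can reach at that time.
For each $u\in U$, choose one past input leading to $u$.
Then $\vc z_{i_0}$ becomes a function of $u$.
Its components and the constant $1$ span a complex vector space $V$ of dimension at most $m+1$.
For bounded functions $F$ on $U$, set
$$
d(F)=\inf_{v\in V}\sup_{u\in U}|F(u)-v(u)|\,.
$$
This is a seminorm, it vanishes on constants, and $d(F)\le\sup|F|$.
Call $F$ a {\em response} if $F(u)$ is the simulator output at a fixed integer time in $[i_0,N]$, for a fixed input from $i_0$ onwards.
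The corresponding emulator output is affine in $\vc z_{i_0}$, so that
\begin{equation}\label{response}
d(F)\le E\qquad\text{for every response }F\,.
\end{equation}
Take $M=m+2$ functions $F_j$ and points $u_i\in U$.
Replacing each $F_j$ by an element of $V$ makes the matrix $(F_j(u_i))$ singular.
Its smallest singular value therefore satisfies
\begin{equation}\label{rank}
\sigma_{\min}\big(F_j(u_i)\big)\le M\max_j d(F_j)\,.
\end{equation}

Next, I show how to {\em extrapolate} (\ref{response}) to inputs that do not fit the time grid.
Well-conditioned extrapolation has been used in a similar spirit in \cite{low}.
Let $K\ge1$ be an integer.
Suppose that, for each $u\in U$, the function $\tau\mapsto F_\tau(u)$ is holomorphic and bounded by $1$ on $|\tau|<6K^2$, and that $d(F_{j^2})\le\delta_0$ for $j=1,\dots,K$.
Then
\begin{equation}\label{extra}
d(F_\tau)\le\delta_1\,,\quad d(F_\tau-F_0)\le2|\tau|\delta_1\qquad\text{for }|\tau|\le1\,,\quad\text{where }\delta_1=8K\delta_0+2^{1-K}\,.
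\end{equation}
To see this, write $F_\tau=\sum_j l_j(\tau)F_{j^2}+R_\tau$, with the Lagrange polynomials $l_j$ of the nodes $1,4,\dots,K^2$.
For $|\tau|\le1$,
$$
|l_j(\tau)|=\frac{2\,(K!)^2}{(K-j)!\,(K+j)!}\prod_{i\ne j}\Big|1-\frac{\tau}{i^2}\Big|\le\frac{2\sinh\pi}{\pi}<8\,.
$$
Hermite's remainder formula on the circle of radius $5K^2$ gives $|R_\tau|\le\frac54(2K^2/4K^2)^K\le2^{1-K}$.
This proves the first inequality.
The second follows by applying Schwarz's lemma to $l_j(\tau)-l_j(0)$ and to $R_\tau-R_0$.

Finally, I provide the {\em test matrices} for (\ref{rank}).
For $0<\gamma<2$, consider the kernels
\begin{align}
\mathcal K^+_\gamma(s,s')&=\int_0^\infty e^{-re^{s}}e^{-re^{s'}}r^{\gamma-1}dr=\Gamma(\gamma)\,(e^s+e^{s'})^{-\gamma}\,,\label{Kplus}\\
\mathcal K^-_\gamma(s,s')&=\int_0^\infty(1-e^{-ru})(1-e^{-rw})\,r^{-\gamma-1}dr=P_\gamma(u+w)-P_\gamma(u)-P_\gamma(w)\,.\label{Kminus}
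\end{align}
Here, $u=e^{-s}$, $w=e^{-s'}$, $P_1(v)=v\log v$, and $P_\gamma(v)=\Gamma(-\gamma)v^\gamma$ for $\gamma\ne1$.
I claim that, for every $s_0\in\mathbb R$ and $M\ge2$, there are points $s_1,\dots,s_M\in[s_0,s_0+C\sqrt M]$ with
\begin{equation}\label{eigen}
\sigma_{\min}\big(\mathcal K^\pm_\gamma(s_i,s_j)\big)\ge e^{-\gamma s_0}M^{-C}e^{-\pi\sqrt{2\gamma M}}\,,
\end{equation}
where $C$ depends only on $\gamma$.
This is a finite counterpart of the eigenvalue asymptotics in \cite{widom}, and the points are of the type used in \cite{ganelius}.

Plancherel's formula for the Mellin transform yields
$$
\mathcal K^\pm_\gamma(s,s')=\frac{e^{-\gamma(s+s')/2}}{2\pi}\int_{\mathbb R}e^{i\omega(s-s')}\,|\Gamma(\pm\gamma/2+i\omega)|^2d\omega\,.
$$
Set $\beta=1+M^{-1/2}$. By Stirling's formula, with positive constants $c$ and $c'$,
$$
|\Gamma(\pm\gamma/2+i\omega)|^2\ge c\,(1+|\omega|)^{-3}e^{-\pi|\omega|}\ge c'M^{-3/2}\sech(\pi\beta\omega)\,.
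$$
Moreover, $\int e^{i\omega s}\sech(\pi\beta\omega)d\omega=\beta^{-1}\sech(s/2\beta)$.
Choose
$$
r_j=\pi\sqrt{2j/\gamma}\,,\qquad s_j=s_0+\beta(r_M-r_j)\,.
$$
As a quadratic form, the matrix in (\ref{eigen}) then dominates a constant times $M^{-3/2}DSD$, where $D=\diag(e^{-\gamma s_j/2})$ and $S_{ij}=\sech((r_i-r_j)/2)$.
Cauchy's determinant formula gives $\det S=\prod_{i<j}\tanh^2((r_i-r_j)/2)$, and the same for the principal minors. Thus,
$$
\log(S^{-1})_{ii}=\sum_{j\ne i}g(r_j-r_i)\,,\qquad g(r)=2\log\coth(|r|/2)\,.
$$
The function $g$ decreases with $|r|$, decays exponentially and has integral $\pi^2$ over $\mathbb R$.
Each interval $[r_{j},r_{j+1}]$ has mass $1$ under $\gamma\pi^{-2}r\,dr$.
Comparing each term with the adjacent interval on the side of $r_i$, one finds
$$
\log(S^{-1})_{ii}\le\frac{\gamma}{\pi^2}\int_0^\infty g(r-r_i)\,r\,dr\le\gamma r_i+C\,.
$$
The trace of $(DSD)^{-1}$ is therefore at most $Me^{\gamma s_0+\gamma\beta r_M+C}$.
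Since $\gamma\beta r_M=\pi\sqrt{2\gamma M}+\mathcal O(1)$, this proves (\ref{eigen}).

\section{Hydrological Application}\label{hydro}

From now on, the simulator is the {\em non-linear reservoir}
\begin{equation}\label{reservoir}
\dot\xi(t)=x(t)-\xi(t)^p\,,\qquad\xi(0)=0\,,\qquad0\le x(t)\le1\,.
\end{equation}
The input is the rain, and the output is the storage $y=\xi\in[0,1]$.
Let $E(m,N)$ be the infimum of the error over all $m$-state emulators.
For $p=1$, it vanishes.
In what follows, $C$ and $c$ denote positive constants that depend only on $p$ and may change from line to line.

\begin{theorem}\label{main}
Let $p>1$, $\kappa=\pi\sqrt{2/\max(1,p-1)}$ and $m\ge2$.
\begin{itemize}
\item[(a)] If $N\ge e^{C\sqrt m}$, then $E(m,N)\ge m^{-C}e^{-\kappa\sqrt m}$.
\item[(b)] If $p<2$ and $N\ge Cm$, then $E(m,N)\ge m^{-C}e^{-\pi\sqrt{2pm}}$.
\item[(c)] There are constant $m\times m$ matrices $A_0$, $A_1$, a vector $\vc b$ and a covector $H$ such that the solution of
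\begin{equation}\label{bilinear}
\dot{\vc z}=(A_0+x(t)A_1)\vc z+x(t)\vc b\,,\qquad\vc z(0)=0\,,
\end{equation}
satisfies $|H\vc z(t)-\xi(t)|\le e^{-\kappa\sqrt m+Cm^{1/4}}$ for all $t\ge0$ and all piece-wise constant $x$ with values in $[0,1]$, on any time grid.
In particular, $E(m,N)\le e^{-\kappa\sqrt m+Cm^{1/4}}$ for all $N$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{orifice}
Let $0<p<1$. If $N\ge C$, then $E(m,N)\ge c\,m^{-1/(1-p)-1/2}$ for all $m\ge1$.
\end{theorem}

The length required in (a) is polynomial in the inverse of the error.
Part (b) shows that, for $1<p<2$, the square root in the exponent is already forced by short time series.
The rest of this section proves the lower bounds. Part (c) is proved in Sect.~\ref{construction}.

Let $p>1$ and $a=p-1$.
Since $E(m,N)$ does not increase with $m$, it suffices to treat large $m$.
Fix an emulator with error $E$.
A drought of length $t$ maps the storage $v$ to
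$$
\varphi_t(v)=(v^{-a}+at)^{-1/a}\,.
$$
I apply Sect.~\ref{generic} with
$$
i_0=1\,,\qquad K=\lceil10\sqrt m\rceil\,,\qquad U=(0,\lambda]\,,\qquad\lambda=cK^{-2/a}\,.
$$
Here, $c$ is so small that all of $U$ can be reached in one step and
\begin{equation}\label{lambda}
3\lambda\le1\,,\qquad6K^2(3/2)^p(2\lambda)^a\le1/4\,,\qquad(2\lambda)^{-a}\ge6aK^2+1\,.
\end{equation}
Let $w$ be the volume of a shower. Take any $w\in[0,\lambda]$ if $p<2$, and $w=0$ if $p\ge2$.

Firstly, I make the shower {\em instantaneous}, and show that
\begin{equation}\label{shower}
d\big(\varphi_t(\cdot+w)\big)\le8KE+2^{1-K}\qquad\text{for integers }0\le t\le N-1-K^2\,.
\end{equation}
For $w=0$, this follows from (\ref{response}). So let $p<2$.
If the volume $w$ falls evenly during $\tau$ steps, the storage changes from $u$ to $X_\tau(1)$, where
$$
X_\tau(r)=u+wr-\tau\int_0^rX_\tau(r')^p\,dr'\,,\qquad0\le r\le1\,.
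$$
Consider this equation for complex $|\tau|<6K^2$.
As long as $|X_\tau/(u+wr)-1|\le1/2$, the last term is at most $6K^2(3/2)^p(u+wr)^p\le(u+wr)/4$ in modulus.
By continuity, the solution obeys this bound up to $r=1$, and it is holomorphic in $\tau$.
In particular, $\re X_\tau(1)>0$ and $|X_\tau(1)|\le1$.
As $a<1$, the map $\varphi_t$ is holomorphic on the right half-plane and satisfies $|\varphi_t(\zeta)|\le|\zeta|$ there.
The functions $F_\tau(u)=\varphi_t(X_\tau(1))$ are responses for $\tau=1,4,\dots,K^2$, and $F_0=\varphi_t(\cdot+w)$.
Thus, (\ref{extra}) gives (\ref{shower}).

Secondly, I allow droughts of {\em any real length}.
By (\ref{lambda}), $F_\tau=\varphi_{t+\tau}(\cdot+w)$ is holomorphic and bounded by $1$ on $|\tau|<6K^2$, for every integer $t\ge0$.
Assume $N\ge2K^2+2$ and set $\delta=64K^2(E+2^{-K})$.
Then (\ref{shower}) and (\ref{extra}) give
\begin{alignat}{2}
d\big(\varphi_t(\cdot+w)\big)&\le\delta\,,&\qquad&0\le t\le N-1-2K^2\,,\label{real1}\\
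d\big(\varphi_t(\cdot+w)-\varphi_0(\cdot+w)\big)&\le2t\delta\,,&&0\le t\le1\,.\label{real2}
\end{alignat}

Thirdly, I extract the kernels (\ref{Kplus}) and (\ref{Kminus}). There are three cases.

{\em Part (a) for $p\ge2$.}
With $u=e^{-s/a}$ and $t=e^{s'}/a$, one has $\varphi_t(u)=(e^s+e^{s'})^{-1/a}$.
This is a multiple of $\mathcal K^+_\gamma$ with $\gamma=1/a$.
Take $s_0=a\log(1/\lambda)$ in (\ref{eigen}).
The points $u$ then lie in $U$, and the times $t$ are at most $e^{C\sqrt m}$, so that (\ref{real1}) applies to every column.

{\em Part (a) for $p<2$.}
Substituting $r=tv^a$ shows that
$$
\int_0^1\frac{\varphi_t(v)-v}{t}\,dt+\int_1^\infty\frac{\varphi_t(v)}{t}\,dt
=v\int_0^\infty\big((1+ar)^{-1/a}-\vc 1_{r<v^a}\big)\frac{dr}{r}=c_0v-av\log v\,,
$$
for a real constant $c_0$.
Put $v=u+w$.
Use (\ref{real2}) for $t\le1$, (\ref{real1}) for $1\le t\le2^K$ and for $v=\varphi_0(v)$, and the bound $\varphi_t\le(at)^{-1/a}$ for $t>2^K$.
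This gives $d(P_1(\cdot+w))\le CK\delta$ for all $w\in[0,\lambda]$.
The same bound follows for the columns of $\mathcal K^-_\gamma$, with $\gamma=1$ and $s_0=\log(1/\lambda)$.

{\em Part (b).}
Divide (\ref{real2}) by $t$ and let $t\to0$.
The difference quotient converges uniformly, so $d((\cdot+w)^p)\le2\delta$.
This bounds the columns of $\mathcal K^-_\gamma$, with $\gamma=p$ and $s_0=\log(1/\lambda)$, and requires only $N\ge2K^2+2$.

In all three cases, $s_0=\mathcal O(\log m)$, and (\ref{rank}) and (\ref{eigen}) imply
$$
E+2^{-K}\ge m^{-C}e^{-\pi\sqrt{2\gamma m}}\,.
$$
Since $10\log2>2\pi>\pi\sqrt{2\gamma}$, the term $2^{-K}$ is negligible for large $m$.
This proves (a) and (b).

For $0<p<1$, the reservoir {\em runs dry in finite time}.
With $\nu=1/(1-p)$, one dry step maps $v$ to $(v^{1-p}-(1-p))_+^\nu$, which has a singularity at $u_*=(1-p)^\nu<1$.
Choose $i_0$ so large that a neighborhood $U$ of $u_*$ is reachable, and let $N\ge i_0+2$.
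Consider one step of rain $x$ followed by one dry step.
The storage after the rainy step is smooth near $(u,x)=(u_*,u_*^p)$, equals $u_*$ at that point, and has positive partial derivatives.
By the implicit function theorem, for every $w$ near $u_*$ there is a rain intensity that takes $w$ to $u_*$.
Hence, for $u$ and $w$ in a fixed closed interval around $u_*$, there are responses
$$
F_w(u)=(u-w)_+^\nu\,b(u,w)\,,\qquad b\text{ smooth and positive}\,.
$$
Fix an integer $q>\nu+1$ and a constant $R\ge2q$.
Set $M=2(m+1)$, $h=c/(RM)$ with $c$ small, and $w_j=u_*+jRh$ for $j=1,\dots,M$.
Let $Q_{ij}$ be the $q$th finite difference of $F_{w_j}$ at the nodes $w_i+h,w_i,\dots,w_i-(q-1)h$.
Only the first node contributes to $Q_{ii}$.
Off the diagonal, the difference is bounded by $h^q$ times the largest $q$th derivative between the nodes.
With constants independent of $R$,
$$
Q_{ii}\ge ch^\nu\,,\qquad|Q_{ij}|\le Ch^\nu\,(R\,|i-j|)^{\nu-q}\quad(i\ne j)\,.
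$$
For large $R$, the off-diagonal row and column sums are below $ch^\nu/2$, so all singular values of $Q$ are at least $ch^\nu/2$.
The same differences of the emulator output form a matrix of rank at most $M/2$, whose entries are within $2^qE$ of those of $Q$.
The Eckart--Young theorem for the Frobenius norm gives $2^qEM\ge\sqrt{M/2}\;ch^\nu/2$, which proves Theorem~\ref{orifice}.

These proofs use only (\ref{response}) and the dimension of $V$.
They also say something about a coupling through {\em entire input series}, provided it has the product form $\exp(-\sum_i\rho_i(x_i,x_i^\alpha))$.
The output of (\ref{albert}) is then a sum of $n+1$ outputs of type (\ref{affine}), each multiplied by a function of the past input and a function of the future input.
All lower bounds remain valid with $m$ replaced by $(n+1)(m+1)$.

\section{An Emulator That Attains the Floor}\label{construction}

Let $p>1$, $a=p-1$ and $\Theta=\pi/\max(1,a)$, so that $\kappa^2=2\pi\Theta$.
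The indicator function of the levels below the current storage obeys a linear transport equation, as in the kinetic formulation of conservation laws \cite{lpt}.
I discretize it with a discontinuous Galerkin method \cite{cockburn} on a geometric mesh \cite{gui}.
The work lies in obtaining the exact constant and in excluding any growth of the error with time.

\medskip
I begin with the {\em sensitivity of the reservoir}.
Fix $T>0$ and a piece-wise constant input with values in $[0,1]$.
Let $\Phi_t(u)$ be the storage at time $T$ if the storage at time $t\le T$ is $u>0$, and let primes denote derivatives in $u$.
I claim that
\begin{equation}\label{sens}
\int_0^T(x(t)+u^p)\,|\Phi_t''(u)|\,dt\le1+p\,,
\end{equation}
and that $\Phi_t$ extends holomorphically to the sector $|\arg\zeta|<\Theta$, with
\begin{equation}\label{harnack}
|\Phi_t''(\zeta)|\le(\pi/\eta)^C\,|\Phi_t''(|\zeta|)|\qquad\text{for }|\arg\zeta|\le\Theta-\eta\,,\quad0<\eta<\Theta\,.
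\end{equation}
If $\zeta(\tau)$ is the trajectory starting from $\zeta$ at time $t$, the variational equations give
\begin{equation}\label{var}
\Phi_t'=D(T)\,,\quad\Phi_t''=-pa\,D(T)\int_t^T\zeta(\tau)^{a-1}D(\tau)\,d\tau\,,\quad D(\tau)=\exp\Big(-p\int_t^\tau\zeta^a\Big)\,.
\end{equation}
For a real start $u$, one has $0<\Phi_t'\le1$ and $\Phi_t''\le0$.
From $\zeta(\tau)\ge u\exp(-\int_t^\tau\zeta^a)$, one gets $uD(\tau)/\zeta(\tau)\le\exp(-a\int_t^\tau\zeta^a)$, and so $u|\Phi_t''|\le p\Phi_t'$.
Differentiating $\partial_t\Phi_t+(x-u^p)\Phi_t'=0$ in $u$ now yields
$$
x|\Phi_t''|=\partial_t\Phi_t'+u^p|\Phi_t''|-pu^a\Phi_t'\le\partial_t\Phi_t'\,,
$$
whose time integral is at most $1$.
Furthermore, $\zeta(\tau)\ge\varphi_{\tau-t}(u)$, so that
$$
u^p|\Phi_t''|\le pu^a\Phi_t'\le pu^a\big(1+au^a(T-t)\big)^{-p/a}\,,
$$
whose time integral is at most $p$. This proves (\ref{sens}).

For a complex start, write $\zeta(\tau)=\rho e^{i\theta}$ and assume, by symmetry, that $0<\theta(t)\le\Theta-\eta$. Then
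$$
\dot\theta=-\frac x\rho\sin\theta-\rho^a\sin a\theta\,,\qquad\frac{d}{d\tau}\log\rho=\frac x\rho\cos\theta-\rho^a\cos a\theta\,.
$$
Both sines are positive, so $\theta$ decreases, and it stays positive by uniqueness.
Since $1-\cos\theta=\tan(\theta/2)\sin\theta$, the quantity
$$
\chi=\frac x\rho(1-\cos\theta)+\rho^a(1-\cos a\theta)
$$
is at most $\tan(\pi\theta/2\Theta)\,|\dot\theta|$.
Hence, $\int\chi\,d\tau\le\Delta:=2\log(\pi/\eta)$.
Let $r(\tau)$ be the real trajectory starting from $|\zeta|$.
Both $x/\rho$ and $-\rho^a$ are non-increasing in $\rho$, so that, almost everywhere,
$$
\frac{d}{d\tau}\Big|\log\frac\rho r\Big|\le-|\rho^a-r^a|+\chi\,.
$$
Thus, $|\log(\rho/r)|\le\Delta$ and $\int|\rho^a-r^a|\,d\tau\le\Delta$.
The trajectory stays in a compact part of the sector up to time $T$, which gives the holomorphic extension.
As $\re\zeta^a\ge\rho^a-\chi$, the modulus of $D$ is at most $e^{2p\Delta}$ times its value along $r$.
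Inserting these bounds into (\ref{var}) proves (\ref{harnack}).

\medskip
Next, I construct {\em local trial spaces} from conformally mapped polynomials, following the idea of \cite{hale}.
Let $\ell$ be a large integer, $\Theta'=\Theta-1/\ell$, $I$ a real interval of length $\ell$, and
$$
\mathcal S(I)=\{s\in\mathbb C:\dist(s,I)<\Theta'\}\,.
$$
For each $\mu\in[\ell,\ell^2]$, there is a space $W$ of smooth real functions on $I$ that contains $1$ and $e^{-s}$ and satisfies
\begin{align}
\dim W&\le\mu\ell/(\pi\Theta)+C\mu\,,\label{dim}\\
\|G\|_{C^1(I)}&\le\ell^C\|G\|_{L^2(I)}\qquad(G\in W)\,,\label{inverse}\\
\|f-\Pi f\|_{C^1(I)}&\le\ell^Ce^{-\mu}\sup_{\mathcal S(I)}|f|\,.\label{approx}
\end{align}
Here, $\Pi$ is the $L^2$ projection onto $W$, and $f$ is holomorphic on $\mathcal S(I)$ and real on $I$.

For the proof, take $I=[0,\ell]$.
The ring $\mathcal S(I)\setminus I$ is conformally equivalent to an annulus $1<|z|<\varrho$.
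The least Dirichlet integral of a function equal to $1$ on $I$ and $0$ on the outer boundary is $2\pi/\log\varrho$.
It is at least $2\ell/\Theta'$, by the Cauchy--Schwarz inequality on vertical segments.
It is at most $2\ell/\Theta'+\pi$, by testing with $1-\dist(s,I)/\Theta'$.
Therefore,
$$
1/\log\varrho=\ell/(\pi\Theta)+\mathcal O(1)\,.
$$
The ellipse with foci $\pm1$ and sum of semi-axes $\varrho$, slit along $[-1,1]$, is equivalent to the same annulus.
By symmetry, the centered Riemann maps of $\mathcal S(I)$ and of the full ellipse onto the unit disc send $I$ and $[-1,1]$ to centered real segments.
These segments coincide, since the moduli agree.
So there is a conformal map $\psi$ of $\mathcal S(I)$ onto the ellipse with $\psi(I)=[-1,1]$.
Cauchy's estimate gives $|\psi'|\le C$ on $I$.

Let $W^0$ consist of the real polynomials in $\psi$ of degree at most $J=\lceil\mu/\log\varrho\rceil\le C\ell^3$.
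Markov's inequality gives $\|G'\|_\infty\le CJ^2\|G\|_\infty$ on $W^0$.
The $j$th Chebyshev coefficient of $f\circ\psi^{-1}$ is at most $2\varrho^{-j}\sup|f|$.
Truncating the series thus approximates $f$ from $W^0$ within $\ell^Ce^{-\mu}\sup|f|$ in $C^1(I)$.
Let $G_0$ be this approximation of $e^{-s}$. Its error is below $1/8$ for large $\ell$.
Define
$$
W=\mathcal TW^0\,,\qquad\mathcal TG=G+\frac{G(0)-G(\ell)}{G_0(0)-G_0(\ell)}\,(e^{-s}-G_0)\,.
$$
Then $\mathcal T1=1$, $\mathcal TG_0=e^{-s}$, and (\ref{dim}) holds.
Moreover,
$$
\|\mathcal TG-G\|_{C^1}\le4\|e^{-s}-G_0\|_{C^1}\|G\|_\infty\le\tfrac12\|G\|_\infty\,.
$$
Hence, $W$ inherits the approximation bound and the inequality $\|G'\|_\infty\le\ell^C\|G\|_\infty$.
The latter shows that $|G|\ge\|G\|_\infty/2$ on an interval of length $\ell^{-C}$, which gives (\ref{inverse}).
Finally, (\ref{approx}) follows from (\ref{inverse}) and the identity $f-\Pi f=(f-G)-\Pi(f-G)$, valid for $G\in W$.

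\medskip
Now, I define {\em the emulator}.
Set $L=\ell^2$ and $\varepsilon=e^{-L}$.
Let $\tilde\xi$ be the storage for the rain $\tilde x=\varepsilon^p+(1-\varepsilon^p)x$ and the initial value $\varepsilon$.
By comparison, and because $(\xi+\varepsilon)^p\ge\xi^p+\varepsilon^p$,
\begin{equation}\label{shift}
\varepsilon\le\tilde\xi\le1\,,\qquad\xi\le\tilde\xi\le\xi+\varepsilon\,.
\end{equation}
The variable $\sigma=-\log\tilde\xi\in[0,L]$ obeys $\dot\sigma=v(t,\sigma)$, where
$$
v(t,s)=e^{-as}-\tilde x(t)e^s\,.\qquad\text{Set also}\qquad\Lambda(t,s)=e^{-as}+\tilde x(t)e^s\,.
$$
Omitting the time argument and writing $a_1=\min(a,1)$, one has
$$
v(0)\ge0\ge v(L)\,,\qquad v_s\le-a_1\Lambda\,,\qquad|v|+|v_s|\le C\Lambda\,.
$$
On intervals of length $\mathcal O(\ell)$, the rate $\Lambda$ varies by a factor of at most $e^{C\ell}$.

Split $[0,L]$ into the intervals $I_k=[k\ell,(k+1)\ell]$, $0\le k<\ell$.
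Equip $I_k$ with the trial space for $\mu_k=L-k\ell$, and let $\mathcal W$ be the direct sum of these spaces.
By (\ref{dim}),
\begin{equation}\label{total}
\dim\mathcal W\le\ell^4/\kappa^2+C\ell^3\,.
\end{equation}
Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(0,L)$.
With $\pm$ marking one-sided limits, set
$$
B(Z,G)=\sum_{k=0}^{\ell-1}\int_{I_k}Z\,(vG)_s\,ds+\sum_{k=1}^{\ell-1}\Big[v\,\frac{Z^++Z^-}{2}\,(G^+-G^-)\Big]_{s=k\ell}\,.
$$
The state of the emulator is the function $Z(t)\in\mathcal W$ determined by
\begin{equation}\label{scheme}
\langle\dot Z,G\rangle=B(Z,G)-v(L)G(L)\quad\text{for all }G\in\mathcal W\,,\qquad Z(0)=0\,,
\end{equation}
and its output is $\bar y=\langle Z,e^{-s}\rangle$.
The form $B$ is affine in $x$, and $-v(L)=e^L(1-\varepsilon^p)x$.
In an orthonormal basis of $\mathcal W$, (\ref{scheme}) is therefore of the form (\ref{bilinear}).

\medskip
The next step is {\em stability for all times}:
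\begin{equation}\label{stable}
\|Z(t)\|\le e^{C\ell}\qquad\text{for all }t\ge0\text{ and all inputs}\,.
\end{equation}
Upon integration by parts, the interior node terms of $B(G,G)$ cancel, leaving
\begin{equation}\label{dissip}
B(G,G)=\frac12\int_0^Lv_sG^2ds+\frac12\big[vG^2\big]_0^L\le-\frac{a_1}{2}\|\Lambda^{1/2}G\|^2\,.
\end{equation}
By (\ref{inverse}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{bounded}
|B(Z,G)|\le e^{C\ell}\,\|\Lambda^{1/2}Z\|\,\|\Lambda^{1/2}G\|\qquad(Z,G\in\mathcal W)\,.
\end{equation}

I compare $Z$ with a front $Y(t)\in\mathcal W$ that moves with the true storage.
Let $\bar\sigma=\min(\sigma,L-\ell)$.
Let $Y$ be continuous, lie in the span of $1$ and $e^{-s}$ on each $I_k$, and have the node values
$$
Y(t,k\ell)=\min\big(1,(k\ell-\bar\sigma(t))_+/\ell\big)\,.
$$
Then $0\le Y\le1$, $Y(t,0)=0$ and $Y(t,L)=1$.
One has $|Y_s|\le2$ and $|Y_t|\le|\dot\sigma|$, and both derivatives vanish for $|s-\sigma|>2\ell$.
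Here and below, time derivatives are taken almost everywhere.
Integration by parts gives $B(Y,G)=v(L)G(L)-\langle vY_s,G\rangle$.
With $X=Z-Y$, $R=Y_t+vY_s$ and $q=e^{-a\sigma}$, it follows that
\begin{equation}\label{X}
\langle\dot X,G\rangle=B(X,G)-\langle R,G\rangle\,,\qquad\|R\|\le e^{C\ell}\Lambda(\sigma)=e^{C\ell}(2q-\dot\sigma)\,.
\end{equation}

In dry weather, (\ref{dissip}) damps the region $s>\sigma$ much more slowly than the rate $q$ at which the front moves.
I compensate for this with a {\em moving weight}, which stores the damping supplied by earlier rain:
$$
\Omega=1+\vartheta\,(k\ell-\sigma(t))_+\quad\text{on }I_k\,,\qquad S^2=\langle X,\Omega X\rangle\,,\quad S\ge0\,.
$$
Note that $\Omega X\in\mathcal W$.
By (\ref{bounded}), one can choose $\vartheta=e^{-C\ell}$ so small that $\Omega\le2$, $\vartheta\le\frac12a_1e^{-a\ell}$ and $|B(X,(\Omega-1)X)|\le\frac14a_1\|\Lambda^{1/2}X\|^2$.
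Testing (\ref{X}) with $\Omega X$ and using (\ref{dissip}) gives
$$
\frac{d}{dt}S^2\le\int_0^L\Big(\dot\Omega-\frac{a_1}{2}\Lambda\Big)X^2ds+3\|R\|S\,.
$$
If $k\ell>\sigma$, then $\dot\Omega=\vartheta(\tilde xe^\sigma-q)$ and $\Lambda\ge\tilde xe^\sigma$ on $I_k$.
If $k\ell\le\sigma$, then $\dot\Omega=0$ and $\Lambda\ge e^{-a\ell}q$ on $I_k$.
In both cases, the bracket is at most $-\vartheta q$.
Hence, for some $M=e^{C\ell}$ and wherever $S>0$,
$$
\frac{d}{dt}(S+M\sigma)\le q\,(2M-\vartheta S/4)\,.
$$
Since $0\le\sigma\le L$, the quantity $S+M\sigma$ cannot increase while it exceeds $ML+8M/\vartheta$.
Initially, it is at most $\sqrt{2L}+ML$.
As $\|Z\|\le S+\sqrt L$, this proves (\ref{stable}).

\medskip
Finally, I bound {\em the error} at an arbitrary time $T$ by duality.
Let $\Phi_t$ belong to the rain $\tilde x$, and set $G(t,s)=e^{-s}\Phi_t'(e^{-s})$.
Then $\partial_t\Phi_t(e^{-s})=vG$, and so
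$$
G_t+(vG)_s=0\,,\qquad G(T,s)=e^{-s}\,,\qquad\tilde\xi(T)-\varepsilon=-\int_0^Tv(t,L)G(t,L)\,dt\,.
$$
Because $G$ is continuous in $s$, one has $\langle Z,G_t\rangle=-B(Z,G)$.
Let $\Pi$ be the projection onto $\mathcal W$ and $g=G-\Pi G$.
Testing (\ref{scheme}) with $\Pi G$ and integrating $\frac{d}{dt}\langle Z,G\rangle$ yields
$$
\bar y(T)-\big(\tilde\xi(T)-\varepsilon\big)=\int_0^T\big(v(t,L)g(t,L)-B(Z,g)\big)\,dt\,.
$$
By (\ref{stable}) and (\ref{inverse}), the modulus of the right-hand side is at most
\begin{equation}\label{errsum}
e^{C\ell}\sum_{k=0}^{\ell-1}\int_0^T\Lambda(t,k\ell)\,\|g(t)\|_{C^1(I_k)}\,dt\,.
\end{equation}
Put $u_k=e^{-k\ell}$.
The trial space on $I_k$ contains $e^{-s}$, so $g=f-\Pi f$ there, with
$$
f=e^{-s}\big(\Phi_t'(e^{-s})-\Phi_t'(u_k)\big)\,.
$$
Apply the mean value property on discs of radius $1/(2\ell)$, and then (\ref{harnack}) with $\eta=1/(2\ell)$:
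$$
\sup_{\mathcal S(I_k)}|f|\le\ell^Cu_k^2\sup_{\mathcal S(I_k)}|\Phi_t''(e^{-s})|\le\ell^Cu_k^2\int_{k\ell-\pi}^{(k+1)\ell+\pi}|\Phi_t''(e^{-s})|\,ds\,.
$$
Now $e^{-\mu_k}=\varepsilon/u_k$, and $u_k\Lambda(t,k\ell)=\tilde x+u_k^p\le e^{C\ell}(\tilde x+e^{-ps})$ on the range of integration.
By (\ref{approx}) and (\ref{sens}), the $k$th integral in (\ref{errsum}) is at most
$$
e^{C\ell}\varepsilon\int_{k\ell-\pi}^{(k+1)\ell+\pi}\int_0^T(\tilde x(t)+e^{-ps})\,|\Phi_t''(e^{-s})|\,dt\,ds\le e^{C\ell}\varepsilon\,.
$$
Together with (\ref{shift}), this gives $|\bar y(T)-\xi(T)|\le e^{-\ell^2+C\ell}$, independently of $T$ and of the input.

For large $m$, take the largest $\ell$ for which the right-hand side of (\ref{total}) is at most $m$, and leave any remaining states at zero.
Then $\ell^2\ge\kappa\sqrt m-Cm^{1/4}$ and $\ell\le Cm^{1/4}$.
For bounded $m$, the output $0$ suffices after enlarging $C$.
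Sampling (\ref{bilinear}) at integer times gives an $m$-state emulator.
This proves Theorem~\ref{main}(c).

\section{Conclusions}

With step-wise coupling, the worst-case accuracy of the emulator of \cite{albert} on new rain series is limited by the dimension of its linear model.
For the reservoir (\ref{reservoir}) with $p>1$ and long time series, the limit is $\exp(-\kappa\sqrt m+\mathcal O(m^{1/4}))$.
The bilinear model (\ref{scheme}) attains it without any simulator run, and thus without the large matrix inversion of the conditioning step.
Conditioning may well improve a crude linearization.
Compared with the best linear model, however, it saves at most a fraction $\mathcal O(m^{-1/4})$ of the states.

The lower bounds concern the worst case over rain series.
They do not apply to the calibration of parameters under one fixed rain series, which is the numerical example of \cite{albert}, nor to emulators with a non-linear output map, such as the warped ones in \cite{carbajal}.
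For $p<1$, I have not proved a matching upper bound.
The constants $C$ have not been optimized, and (\ref{scheme}) has not been tested numerically, so it need not be competitive for small $m$.

\end{document}
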